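# The Computational Price of a Valid Model in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of model-based reinforcement learning in linear Markov decision processes. In polynomial time, model-free algorithms can explore such a process without seeing a loss and then find a near-optimal policy for any linear loss. We prove that, if learning parity with noise is hard, no polynomial-time algorithm can learn a transition model in which planning achieves the same. This holds with three layers and two actions, for any model that a small circuit can sample, and even if the learner has a simulator. The barrier has an exact description: assuming one-way functions, two-action models are efficiently learnable if and only if low-weight halfspaces are agnostically learnable. We then show that the barrier disappears when the model may be revised after each task. We give a polynomial-time algorithm that publishes a valid model before an adversary chooses each loss, such that planning in these models has regret $\widetilde O(\sqrt K)$ over $K$ episodes.

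## 1 Introduction

We study whether a linear Markov decision process (MDP) can be *modeled* as efficiently as it can be *controlled*. In a tabular MDP, the empirical transition frequencies form an MDP, in which one can plan for any loss. In a linear MDP, their counterpart is a least-squares estimate with negative entries. This estimate supports Bellman backups, which is all that model-free algorithms need. However, it cannot be sampled and has no valid occupancy measures.

Liu, Wei and Zimmert (2024) identified this defect as the obstacle to extending tabular techniques to adversarial linear MDPs. They obtained the first $\sqrt K$ regret bound by an exponential-time search for a *valid* occupancy measure that matches the data. Efficient $\sqrt K$ algorithms have since been found (Liu, Wei and Zhou, 2026; Kulkarni et al., 2026; Levy et al., 2026), but they avoid this search. It remains to ask whether validity itself is expensive. If it were cheap, one could learn a simulator once and hand it to any planner.

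We settle this question in two parts: 1) learning a model that serves all linear losses is as hard as agnostic learning of halfspaces (Section 3); 2) a model that is repaired after each loss attains $\widetilde O(\sqrt K)$ regret in polynomial time (Section 4). Loss-free exploration followed by model-free planning is efficient (Wang et al., 2020; Wagenmaker et al., 2022). The first result therefore separates model-based from model-free learning computationally. To our knowledge, it is the first such separation for linear MDPs.

**Hardness of learning a model.** We turn labeled examples into a linear MDP whose transition depends on one hidden coordinate of the state. Digital signatures force any efficient model to reuse states that it has seen. Such a model can respond noticeably to only a small fraction of the coordinates, and an accurate model must respond to the hidden one. It therefore reveals that the labels carry information, which is enough to learn them. The argument extends to models that invent their own states and features.

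**Efficient $\sqrt K$ algorithm.** We show that the stored transitions admit nonnegative linear weights that obey a confidence bound of the least-squares form. The weights are hard to find, but they are a good comparator for online regression. The value function computed by the planner supplies each regression example.

### 1.1 Related Work

**Models for linear MDPs.** Least-squares value iteration (Jin et al., 2020) can be viewed as planning in a signed model (Lykouris et al., 2021). Cui and Yang (2020) obtain a valid model when all features are convex combinations of known anchor features, and show that their estimator can be invalid otherwise. The closest precedent for our algorithm is the *emulator* of Golowich, Moitra and Rohatgi (2024). It attaches vectors to sampled states through a convex program, and is approximately nonnegative on average under each policy. Our models are nonnegative at every state-action pair.

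**Model-based versus model-free learning.** Sun et al. (2019) give an exponential statistical separation in favor of model-based methods. Value-aware model learning (Farahmand et al., 2017; Grimm et al., 2020) asks a model to reproduce only the relevant values. Our lower bound applies even to this weaker goal. Letcher et al. (2026) study when a model can be recovered from value functions. In the computational lower bound of Kane et al. (2023), control itself is hard, whereas our instances are easy to control.

**Synthetic data.** Signatures were used to force a generator to copy its input by Dwork et al. (2009) and Ullman and Vadhan (2011), where copying violates privacy. Here copying is allowed, and the difficulty lies in choosing which record to copy. Building a distribution from violated tests follows Trevisan, Tulsiani and Vadhan (2009) and Hardt and Rothblum (2010).

## 2 Preliminaries

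**MDPs.** The countable state space has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and each state has at most $A$ actions. The kernel $P$ moves from each layer to the next. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. For a given loss, $V^\pi$ is the expected cumulative loss of policy $\pi$, and $V^\star,Q^\star$ are the optimal value functions. A *simulator* returns a sample of $P(\cdot|s,a)$ for any requested $(s,a)$.

### 2.1 Linear MDP

**Definition 1 (Linear MDP).** There are known features $\phi(s,a)\in\mathbb R^d$ and unknown vectors $\psi(s')\in\mathbb R^d$ such that
$$P(s'|s,a)=\langle\phi(s,a),\psi(s')\rangle,\qquad \|\phi(s,a)\|_2\le1,\qquad \Big\|\sum_{s\in\mathcal S_h}|\psi(s)|\Big\|_2\le\sqrt d .$$
A *linear loss* is a tuple $\theta=(\theta_h)_{h\le H}$ with $\|\theta_h\|_2\le\sqrt d$ such that $\ell(s,a)=\langle\phi(s,a),\theta_h\rangle\in[-1,1]$ on $\mathcal S_h$.

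States are bit strings. The learner receives a circuit that recognizes them and computes $\phi$, and polynomial time includes polynomial dependence on the size of this circuit.

### 2.2 Models and Learners

**Definition 2 (Model).** A *model* $\widehat M=(\widehat P,b)$ consists of nonnegative measures $\widehat P(\cdot|s,a)$ of mass at most one on the next layer, and a bonus $b(s,a)\in\mathbb R$. Neither depends on the loss. Its values are
$$\widehat Q(s,a)=\ell(s,a)-b(s,a)+\widehat P\widehat V(s,a),\qquad \widehat V(s)=\min_a\widehat Q(s,a),$$
with no continuation term in layer $H$. A model is *plain* if all masses equal one and $b=0$. A *latent model* is a plain model on an enlarged state space. The added states have the same actions and carry features of norm at most one chosen by the learner.

Missing mass and bonuses allow for the usual optimistic constructions. A model need not be linear or have low rank. It is represented by circuits that sample $\widehat P$ and compute $b$ and any added features. A learner that runs in time $N$ must satisfy $|b|\le N$.

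Let $\widehat\pi$ be greedy for $\widehat Q$ at every state. Our results hold for any tie-breaking rule. We use two criteria, both evaluated in the true MDP:
$$\mathrm{Gap}(\widehat M;\theta)=V^{\widehat\pi}(s_1)-V^\star(s_1),\qquad \mathrm{Err}(\widehat M;\theta)=\max_h\sup_\pi\mathbb E^\pi\max_a|\widehat Q-Q^\star|(s_h,a).$$
The performance difference lemma gives $\mathrm{Gap}\le2H\cdot\mathrm{Err}$. A class of models is *efficiently learnable* under a criterion if an algorithm that sees no loss runs in time $\mathrm{poly}(d,H,A,1/\epsilon)$ and, with probability at least $2/3$, makes the criterion at most $\epsilon$ for all linear losses.

A *majority* is a function $x\mapsto\mathrm{sign}\langle w,x\rangle$ on $\{\pm1\}^n$, where $w\in\{-1,0,1\}^n$ and $\mathrm{sign}(0)=0$. By repeating coordinates and appending constants, majorities express all halfspaces with polynomially bounded integer weights.

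**Definition 3 (Weak agnostic learning).** Majorities are *weakly agnostically learnable* if there are an algorithm and a polynomial $\mathsf p$ with the following property. Let $\mathcal D$ be any distribution on $\{\pm1\}^n\times\{\pm1\}$ under which some majority $f$ has $\mathbb E[yf(x)]\ge\gamma$. Given $\gamma$ and samples from $\mathcal D$, the algorithm runs in time $\mathsf p(n/\gamma)$. With probability at least $2/3$, it outputs a circuit $g$ with values in $[-1,1]$ and $\mathbb E[yg(x)]\ge1/\mathsf p(n/\gamma)$.

**Cryptographic assumptions.** Security is against polynomial-size circuits. In *learning parity with noise* (LPN), $x$ is uniform and $y=\prod_{i\in S}x_i$ is flipped with probability $1/4$, for a random secret $S\subseteq[n]$. The LPN assumption says that such examples are indistinguishable from uniformly labeled ones. It implies that one-way functions exist (Blum et al., 1993).

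One-way functions yield *strongly unforgeable signatures* (Rompel, 1990; Goldreich, 2004, Section 6.5.2). Given the public key and a signing oracle, a circuit of size $\mathrm{poly}(\lambda)$ produces a valid message-signature pair that the oracle did not return only with probability $\lambda^{-\omega(1)}$. Here $\lambda$ is the security parameter.

## 3 Learning a Model for All Losses

### 3.1 Solution Ideas

Least squares predicts the transition from a new feature vector by a signed combination of stored next states. If the new vector lies in the convex hull of the stored vectors, the weights can be made nonnegative without inspecting the next states. In high dimension it usually lies outside the hull. A model must then work out which stored states are interchangeable, so that negative weights can be cancelled against positive ones. Two groups of states are interchangeable when no optimal value function tells them apart, and deciding this is an agnostic learning problem.

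A model-free algorithm never meets this problem. Once the loss is known, it evaluates the one relevant value function on the stored states and applies the signed weights.

### 3.2 The Hard Instance

Fix a distribution $\mathcal D$ of labeled examples and a key pair for a strongly unforgeable signature scheme. A *token* for $x$ is a string $t\in\{\pm1\}^r$. It contains a constant $t_1=1$, the example $x$, a signature of $x$, the wire values of the verification circuit, and padding by ones. As in Angluin and Kharitonov (1995), including the wires lets a formula with at most $4r$ clauses of three literals express validity. A valid token is determined by its message and signature.

For a hidden index $j\in[m]$, define an MDP with three layers.

1. From $s_1$, move to a uniform state $z\in\{\pm1\}^m$.
2. At $z$, the action $\mathsf{stop}$ leads to a blank state $\bot$. The action $\mathsf{go}$ draws $(x,y)\sim\mathcal D$. It leads to a token for $x$ if $y=z_j$, and to $\bot$ otherwise.
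3. The last layer consists of the valid tokens and $\bot$.

Let $d=2m+1$, with basis vectors $e_0$ and $e_{i,\pm1}$ for $i\in[m]$. Set
$$\phi(s_1,\cdot)=\phi(z,\mathsf{stop})=e_0,\qquad \phi(z,\mathsf{go})=\frac1{\sqrt m}\sum_{i=1}^m e_{i,z_i},\qquad \phi(\bot,\cdot)=0 .$$
Let $\nu_{\pm}$ be the next-state distribution of $\mathsf{go}$ when $z_j=\pm1$. Definition 1 holds with $\psi(z)=2^{-m}e_0$ and, on the last layer,
$$\psi(s)=\mathbb I\{s=\bot\}e_0+\sqrt m\,\big(\nu_+(s)e_{j,1}+\nu_-(s)e_{j,-1}\big).$$

In the *two-action instance*, tokens have features $\phi(t,\pm)=\pm t/\sqrt r$, padded with zeros. Theorem 11 uses other token features. The features never depend on $j$. We take $m$ and $r$ to be powers of four, so that they have finite precision.

We use losses $\theta=(0,ce_0,w)$, where $c\in[-1,1]$ is the cost of stopping. Call $w$ *admissible* if $\|w\|_2\le\sqrt d$, the last-layer losses lie in $[-\frac12,\frac12]$, and the optimal value of a token depends only on its example $x$. Denote that value by $V_w(x)$. Then $G(z):=Q^\star(z,\mathsf{go})$ satisfies
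$$G(z)=\mathbb E_{\mathcal D}\big[\mathbb I\{y=z_j\}V_w(x)\big],\qquad \mathbb E_z[z_jG(z)]=\tfrac12\mathbb E_{\mathcal D}[yV_w(x)].\tag{1}$$

### 3.3 From a Model to an Agnostic Learner

Let $O$ be the set of at most $N$ tokens that the simulator returned to the learner. From the learned model we will extract a function $B:\{\pm1\}^m\to[-2,2]$ and two sub-probability kernels $p_z^{\mathsf{go}},p_z^{\mathsf{stop}}$ on valid tokens. Define
$$I_i=\big|\mathbb E_z[z_iB(z)]\big|+\sum_a\sum_{t\in O}\big|\mathbb E_z[z_ip_z^a(t)]\big|,\qquad \mathrm{forge}=\sum_a\sum_{t\notin O}\mathbb E_z[p_z^a(t)].$$
The quantity $I_i$ measures how strongly the model responds to coordinate $i$. No model responds to many coordinates.

**Lemma 4.** For $N\ge1$, $\frac1m\sum_{i=1}^mI_i\le6\sqrt{\ln(N+1)/m}$.

The next two lemmas show that a good model responds to $j$ or forges signatures. In both, $B$ can be estimated and the kernels can be sampled in polynomial time, without knowing $w$.

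**Lemma 5.** Every model defines $B,p^{\mathsf{go}},p^{\mathsf{stop}}$ with the following property. If $\mathrm{Gap}\le\epsilon$ for all linear losses, then every admissible $w$ satisfies
$$I_j+\mathrm{forge}\ge\tfrac12\big|\mathbb E[yV_w(x)]\big|-10\sqrt\epsilon .$$

**Lemma 6.** In the two-action instance, every latent model defines $B,p^{\mathsf{go}},p^{\mathsf{stop}}$ with the following property. If $\mathrm{Err}\le\epsilon$ for all linear losses, then every admissible $w\in\mathbb R^r$ with $\|w\|_1\le\frac12$ satisfies
$$I_j+\mathrm{forge}\ge\big|\mathbb E[yV_w(x)]\big|-252r\epsilon .$$

When the labels are pure noise, the learner has no information about $j$. Measuring $I_j$ therefore gives a test.

**Lemma 7.** Suppose a time-$N$ learner meets the hypothesis of Lemma 5 or Lemma 6 with probability at least $2/3$, and the subtracted error term is at most $\sigma/8$. Suppose that $m\ge10^6\sigma^{-2}\ln(N+1)$, and that $N$, $1/\sigma$, $d$, $A$ and the size of the feature circuit are $\mathrm{poly}(\lambda)$. For large $\lambda$, there is a $\mathrm{poly}(\lambda)$-time test on $N$ examples that accepts

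- with probability at least $1/2$ if $|\mathbb E[yV_w(x)]|\ge\sigma$ for some $w$ allowed by that lemma;
- with probability at most $1/5$ if $y$ is uniform and independent of $x$.

Lemmas 4–7 are proved in Appendix A.1.

### 3.4 From an Agnostic Learner to a Model

Fix a layer and its first $n\le K$ transitions $(s_i,a_i,s_i')$, which may be collected adaptively. Write
$$\phi_i=\phi(s_i,a_i),\qquad \Lambda=d^{-2}I+\sum_{i\le n}\phi_i\phi_i^\top,\qquad \omega(s,a)=\|\phi(s,a)\|_{\Lambda^{-1}} .$$
For $U\in\mathbb R^{d\times n}$ with columns $u_i$, let $Uf=\sum_iu_if(s_i')$. For any matrix with $d$ rows, $\|\cdot\|_\Lambda^2$ is the sum of the squared $\Lambda$-norms of its columns. The least-squares weights are $\overline U=\Lambda^{-1}[\phi_1,\dots,\phi_n]$. The vector $\overline Uf$ estimates $\xi_f=\sum_{s'}\psi(s')f(s')$, which satisfies $Pf=\langle\phi,\xi_f\rangle$.

**Lemma 8 (Nonnegative weights).** Let $\mathcal F$ be a fixed class of $[-1,1]$-valued functions with a sup-norm $1/K$-cover of size $e^L$. There is $\beta=O(L+d\log(2dK)+\log(H/\delta))$ such that the following holds with probability at least $1-\delta$. For every layer and every $n\le K$, some $U^\star$ satisfies

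1. $\phi(s,a)^\top U^\star\ge0$ entrywise, for all $(s,a)$ in the layer;
2. $\|U^\star f-\xi_f\|_\Lambda\le\beta$ and $\|\overline Uf-\xi_f\|_\Lambda\le\beta$ for all $f\in\mathcal F$;
3. $\|U^\star\|_\Lambda^2\le d\beta$.

The weights $U^\star$ depend on the unknown $\psi$. Their existence guarantees that repeatedly correcting violated tests terminates, and an agnostic learner can find those tests.

**Lemma 9.** If majorities are weakly agnostically learnable, then plain models of two-action linear MDPs are efficiently learnable under $\mathrm{Err}$ from episodes alone. With unbounded computation, $\mathrm{poly}(d,H,1/\epsilon)$ episodes suffice unconditionally, for any $A$.

Lemma 8 is proved in Appendix B, and Lemma 9 in Appendix A.2.

### 3.5 The Characterization

The following results are proved in Appendices A.3–A.5.

**Theorem 10.** Assume that one-way functions exist. For linear MDPs with two actions, the following are equivalent.

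- (a) Majorities are weakly agnostically learnable.
- (b) Plain models are efficiently learnable under $\mathrm{Err}$ from episodes alone.
- (c) With $H=3$ and a simulator, models are efficiently learnable under $\mathrm{Gap}$.
- (d) With $H=3$ and a simulator, latent models are efficiently learnable under $\mathrm{Err}$.

Under the LPN assumption, all four statements are false.

Theorem 10 concerns inverse-polynomial accuracy. With more actions, constant accuracy is already hard.

**Theorem 11.** Assume that LPN is secure against circuits of size $2^{O(\sqrt n\log n)}$. There is an absolute constant $\epsilon_0>0$ such that no $\mathrm{poly}(d,A)$-time learner outputs, with probability at least $2/3$, a model with $\mathrm{Gap}\le\epsilon_0$ for all linear losses. This holds with $H=3$ and a simulator.

For comparison, the algorithm of Blum, Kalai and Wasserman (2003) for LPN takes time $2^{O(n/\log n)}$. Our argument also applies to the subroutine that motivated this work.

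**Corollary 12.** Under the LPN assumption, no polynomial-time algorithm can take a policy and arbitrary transition data and sample from an occupancy estimate with the guarantee of EstOM (Liu, Wei and Zimmert, 2024, Lemma 6).

## 4 Computationally Efficient Model Repair

We now let the model change between tasks. In episode $k$, the learner first publishes a model $\widehat M_k$. An adversary, who sees the model and knows the true MDP, then announces a linear loss $\theta_k$. A planner executes a greedy policy of $\widehat M_k$ for this loss, and the learner observes the trajectory. The regret compares each episode with its own optimal policy:
$$\mathcal R_K=\mathbb E\sum_{k=1}^K\mathrm{Gap}(\widehat M_k;\theta_k).$$

There are three difficulties. 1) By Theorem 10, the adversary may be able to find a loss on which the model fails, so each failure must yield progress. 2) The model must be valid at states that have never been seen. 3) It must be optimistic before the loss is known.

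In this section we replace $\ell$ by $(\ell+1)/2\in[0,1]$ and add a charge of $H$ in the last layer. A loss-independent bonus absorbs both changes, and true gaps are merely halved. Since every real trajectory pays the charge, early termination in the model is optimistic for every loss.

### 4.1 The Published Model

For each layer $h<H$, the learner keeps a buffer of transitions, its matrices $\Lambda$ and $\overline U$, and a weight matrix $U$. For a pair with feature $\phi$ and width $\omega$, define
$$Z=\max\{1,\phi^\top U\mathbf 1\}+\alpha\omega^2,\qquad q=\frac{U^\top\phi}{Z},\qquad \widehat P=\frac{q^+}{\max\{1,\|q^+\|_1\}},\qquad b=2H\|\widehat P-q\|_1 .\tag{2}$$
Here $q^+$ and $q^-$ are the positive and negative parts of $q$, and $\widehat P$ is a measure on the stored next states.

The term $\alpha\omega^2$ contracts uncertain features, an idea due to Cassel and Rosenberg (2024). The algorithm keeps $q\ge0$ at all visited states. At other states, the bonus pays for removing negative entries.

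---

**Algorithm 1: Model Repair**

Set $\alpha=d^{3/2}\sqrt K$ and start with empty buffers. For layer $h$, let $\mathrm{Proj}$ project each column of a matrix, in the $\Lambda$-norm, onto
$$\mathcal C_h=\{u:\ \langle\phi(s,a),u\rangle\ge0\text{ for all visited }s\in\mathcal S_h\text{ and all }a\}.$$

For $k=1,\dots,K$:

1. Publish the model (2).
2. Receive $\theta_k$, compute $\widehat V$ on the stored states, and execute a greedy policy. Mark the states on the trajectory as visited.
3. For each $h<H$, let $F\in\mathbb R^{n\times2}$ have rows $\big(\widehat V(s_i')/(2H),\,1\big)$, and set
$$U'=\mathrm{Proj}(U),\qquad U\leftarrow\mathrm{Proj}\Big(U'-\frac1{2K}(U'-\overline U)FF^\top\Big).$$
4. For each $h<H$, check whether $\det(d^{-2}I+\sum\phi\phi^\top)>2\det\Lambda$, where the sum is over all layer-$h$ transitions so far. If so, put all of them in the buffer, recompute $\Lambda$ and $\overline U$, and reset $U=0$.

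---

### 4.2 Regret Guarantee

The analysis is in Appendix C.

**Theorem 13.** Against any adaptive adversary, Algorithm 1 has $\mathcal R_K=\widetilde O(d^{5/2}H^2\sqrt K)$. Every published kernel is supported on at most $K$ states per layer. Each episode takes $\mathrm{poly}(d,H,A,K)$ arithmetic operations and $O(HK)$ convex quadratic programs in $d$ variables.

The bound does not depend on $A$. The rate $\sqrt K$ is optimal even for a fixed known loss, because a two-armed bandit can be encoded in the transitions.

If the losses are drawn independently from any distribution, a uniformly chosen published model has expected gap $\widetilde O(d^{5/2}H^2/\sqrt K)$ on a fresh loss. Thus example tasks make model learning tractable, whereas a simulator alone does not.

## 5 Conclusion

In linear MDPs, a valid model for all linear losses requires agnostic learning, while control requires only least squares. Feedback from the tasks for which the model is used removes this cost. Our lower bounds are worst-case over feature maps, and for latent models they concern value accuracy rather than planning alone. It remains open which natural feature maps admit efficient model learning, and what the best dependence on $d$ and $H$ is in Theorem 13.

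## References

- S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM TOCT*, 2009.
- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.
- D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 1995.
- A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.
- A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
- A. Cassel and A. Rosenberg. Warm-up free policy optimization: improved regret in linear Markov decision processes. *NeurIPS*, 2024.
- N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.
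- Q. Cui and L. Yang. Is plug-in solver sample-efficient for feature-based reinforcement learning? *NeurIPS*, 2020.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.
- A. Farahmand, A. Barreto and D. Nikovski. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.
- O. Goldreich. *Foundations of Cryptography, Volume 2*. Cambridge University Press, 2004.
- N. Golowich, A. Moitra and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*, 2024.
- C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
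- A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023.
- P. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.
- A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- A. Letcher, M. Fellows, A. Goldie, J. Richens, J. Foerster and O. Richardson. Inverting the Bellman equation: from Q-values to world models. arXiv:2606.21173, 2026.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- H. Liu, C.-Y. Wei and H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
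- H. Liu, C.-Y. Wei and J. Zimmert. Towards optimal regret in adversarial linear MDPs with bandit feedback. *ICLR*, 2024. arXiv:2310.11550.
- T. Lykouris, M. Simchowitz, A. Slivkins and W. Sun. Corruption-robust exploration in episodic reinforcement learning. *COLT*, 2021.
- J. Rompel. One-way functions are necessary and sufficient for secure signatures. *STOC*, 1990.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes. *COLT*, 2019.
- L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.
- S. Vadhan. On learning vs. refutation. *COLT*, 2017.
- E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
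- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
- R. Wang, S. Du, L. Yang and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.

# Appendices

## A Omitted Details in Section 3

### A.1 Detecting the Hidden Coordinate

**Proof of Lemma 4.** Bessel's inequality gives $\sum_i(\mathbb E[z_iB])^2\le4$, so $\frac1m\sum_i|\mathbb E[z_iB]|\le2/\sqrt m$. For either kernel $p$, let $u_t\in\{\pm1\}^m$ be a sign vector of $\mathbb E[z\,p_z(t)]$. The sub-Gaussian maximal inequality gives
$$\sum_i\sum_{t\in O}\big|\mathbb E[z_ip_z(t)]\big|=\mathbb E\sum_{t\in O}p_z(t)\langle u_t,z\rangle\le\mathbb E\max\Big\{0,\max_{t\in O}\langle u_t,z\rangle\Big\}\le\sqrt{2m\ln(N+1)}.$$
Adding the three contributions proves the lemma. ∎

**Proof of Lemma 5.** Let $p_z^a(t)=\widehat P(t|z,a)$. Let $\widehat Q_0,\widehat V_0$ be the model's values for the zero loss, and set
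$$B_0(z)=\widehat Q_0(z,\mathsf{go})-\widehat Q_0(z,\mathsf{stop}),\qquad B=\mathrm{clip}_{[-2,2]}B_0 .$$
Since $|b|\le N$, the value $B(z)$ can be estimated by sampling.

Consider the loss $(0,ce_0,w)$. On the last layer, $\widehat V-\widehat V_0$ has absolute value at most $\frac12$ and vanishes at $\bot$. Hence
$$\widehat Q(z,\mathsf{go})-\widehat Q(z,\mathsf{stop})=B_0(z)+R(z)-c,$$
where
$$R(z)=\sum_t\big(p_z^{\mathsf{go}}(t)-p_z^{\mathsf{stop}}(t)\big)(\widehat V-\widehat V_0)(t)\in[-1,1].$$
Put $\widehat G=\mathrm{clip}_{[-1,1]}(B_0+R)=\mathrm{clip}_{[-1,1]}(B+R)$.

When $c$ lies strictly between $G(z)$ and $\widehat G(z)$, the planner takes the wrong action at $z$ and loses at least $|c-G(z)|$. Averaging over uniform $c\in[-1,1]$ gives $\frac14\mathbb E_z(\widehat G-G)^2\le\epsilon$.

If $\widehat G\ne B+R$, then $|\widehat G-G|\ge\frac12$ and $|B+R-\widehat G|\le2$. Thus $|B+R-G|\le5|\widehat G-G|$ in all cases, and $\mathbb E|B+R-G|\le10\sqrt\epsilon$. Finally, $|\mathbb E[z_j(B+R)]|\le I_j+\mathrm{forge}$. The claim follows from (1). ∎

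**Proof of Lemma 6.** Draw $\widehat s\sim\widehat P(\cdot|z,\mathsf{go})$, and let $v$ be the first $r$ coordinates of $\frac12(\phi(\widehat s,+)-\phi(\widehat s,-))$. Define $v^\star$ in the same way under $P$. Thus $v^\star$ is zero or equals $t/\sqrt r$ for a valid token $t$.

Let $\widehat t_i=\mathrm{sgn}(v_1)\,\mathrm{sgn}(v_i)$, where $\mathrm{sgn}(0)=1$. Set $B=0$ and $p^{\mathsf{stop}}=0$, and for valid $t$ set
$$p^{\mathsf{go}}_z(t)=\mathbb E\big[\,|v_1|\,\mathbb I\{\widehat t=t\}\mid z\big].$$
This kernel can be sampled because $|v_1|\le1$.

For $u\in\mathbb R^r$ with $\|u\|_2=\frac12$, the average of $\widehat Q(z,\mathsf{go})$ over the two losses $(0,0,\pm u)$ is $-\mathbb E[|\langle v,u\rangle|\mid z]$. The same holds for $Q^\star$ and $v^\star$. By homogeneity, for all $u\in\mathbb R^r$,
$$\mathbb E_z\Big|\,\mathbb E\big[|\langle v,u\rangle|\mid z\big]-\mathbb E\big[|\langle v^\star,u\rangle|\mid z\big]\Big|\le2\epsilon\|u\|_2.\tag{3}$$

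*Step 1: $v$ is close to a scaled sign vector.* We have the identity
$$\big||v_i|-|v_1|\big|=|v_i+v_1|+|v_i-v_1|-|v_i|-|v_1|.$$
Its right side vanishes at $v^\star$. So (3) gives $\mathbb E\big||v_i|-|v_1|\big|\le10\epsilon$. Combining this with (3),
$$\mathbb E_z\Big|\,\mathbb E\big[|v_1|\,|\langle\widehat t,u\rangle|\mid z\big]-\mathbb E\big[|\langle v^\star,u\rangle|\mid z\big]\Big|\le12\epsilon\|u\|_1.\tag{4}$$

*Step 2: the sign vector is usually valid.* For a clause, let $C(t)$ be $t_1$ plus the sum of its three $\pm1$ literals. When $t_1=1$, the expression
$$|C(t)|+|t_1|-|C(t)+t_1|$$
equals $0$ if the clause holds and $2$ otherwise. Its three linear forms have total $\ell_1$ norm at most $10$. By (4), $\mathbb E[|v_1|\,\mathbb I\{\widehat t\text{ violates the clause}\}]\le60\epsilon$. Summing over clauses gives $\mathbb E[|v_1|\,\mathbb I\{\widehat t\text{ is invalid}\}]\le240r\epsilon$.

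*Step 3: conclusion.* Apply (4) to $u=w$. Split according to whether $\widehat t$ is invalid, valid but outside $O$, or in $O$. Since $|\langle\widehat t,w\rangle|\le\frac12$,
$$|\mathbb E[z_jG(z)]|\le6\epsilon+\tfrac12\big(240r\epsilon+\mathrm{forge}+I_j\big).$$
The claim follows from (1). ∎

**Proof of Lemma 7.** The test draws a key pair and a uniform $j$. It runs the learner and answers each $\mathsf{go}$ query using a fresh example. It then estimates $I_j$ to within $\sigma/16$, with failure probability at most $1/20$. This takes $\mathrm{poly}(N/\sigma)$ samples of the model. The test accepts if the estimate exceeds $\sigma/8$.

Suppose the labels are uniform and independent. In each query, the event $y=z_j$ is then a fair coin, independent of $x$, $j$ and the past. Hence the model and $O$ are independent of $j$. By Lemma 4 and Markov's inequality, $I_j>\sigma/16$ has probability at most $1/10$. The test accepts with probability at most $1/5$.

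For any $\mathcal D$, consider a forger that runs the learner using a signing oracle and outputs a sample of $p_z^a$ for uniform $z,a$. It succeeds with probability $\frac12\mathbb E[\mathrm{forge}]$. The examples are independent of the keys, so by averaging they can be fixed in the forger's circuit. Hence $\mathbb E[\mathrm{forge}]=\lambda^{-\omega(1)}$, uniformly in $\mathcal D$. For large $\lambda$, we have $\mathrm{forge}\le\sigma/8$ with probability at least $19/20$.

Now suppose $|\mathbb E[yV_w]|\ge\sigma$. If the learner succeeds and $\mathrm{forge}\le\sigma/8$, then $I_j\ge\sigma/4$. The test accepts with probability at least $\frac23-\frac1{20}-\frac1{20}>\frac12$. ∎

### A.2 Building a Model

**Proof of Lemma 9.** Let $\kappa\in(0,1)$ be an accuracy parameter, fixed at the end.

*Step 1: value functions and majorities.* With two actions, every optimal value function has the form
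$$V^\star(s)/H=\tfrac12\langle\phi(s,+)+\phi(s,-),w\rangle-\tfrac12\big|\langle\phi(s,+)-\phi(s,-),w\rangle\big|,\qquad\|w\|_2\le\sqrt d .$$
Round the features and $w$ toward zero to multiples of $1/M$, where $M=\lceil4d/\kappa\rceil$. This changes the function by at most $\kappa/2$. Write each rounded feature coordinate as an average of $2M$ signs.

Each of the two terms is now a $1$-Lipschitz function, vanishing at zero, of a linear form in these signs with values in $[-\sqrt d,\sqrt d]$. By summing its increments, it is a linear combination of threshold functions of that form, with total absolute coefficient $O(\sqrt d)$. After scaling, these threshold functions have integer weights of size $\mathrm{poly}(d/\kappa)$.

Repeating bits and appending constants therefore gives a loss-independent encoding $\mathrm{enc}(s)$ of length $n_0=\mathrm{poly}(d/\kappa)$ with the following property. If a distribution of labeled states has $|\mathbb E[yV^\star(s)/H]|>\kappa$ for some loss, then a majority of $\mathrm{enc}(s)$ has correlation at least $\gamma=\Omega(\kappa/\sqrt d)$.

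Let $\gamma'=\min\{\kappa,1/\mathsf p(n_0/\gamma)\}$. Let $\mathcal F$ be closed under negation and contain the constant $1$, all functions $V^\star/H$, and all $g\circ\mathrm{enc}$ for circuits $g$ that the weak learner can output. Also include the functions $W_k$ below, which belong to a family with $O(d^2)$ polynomially bounded parameters. Then $L=\mathrm{poly}(d/\kappa)+\widetilde O(d^2)$. We condition on Lemma 8 with $\delta=1/10$, and take $K$ so large that
$$\gamma'\sqrt K\ge3\beta\ge3.\tag{5}$$

*Step 2: exploration.* We follow Wang et al. (2020). In episode $k$, use all earlier data to define $\bar\omega=1+\sqrt K\omega$ and $e=\kappa\bar\omega$. Let $W_k=0$ on $\mathcal S_H$, and recursively set
$$W_k(s,a)=\mathrm{clip}_{[0,1]}\big(\phi(s,a)^\top\overline UW_k+2e(s,a)\big),\qquad W_k(s)=\max_aW_k(s,a).$$
Execute a maximizing policy. Since $\beta\omega\le e$,
$$\min\{1,PW_k+e\}\le W_k(s,a)\le PW_k+\min\{1,3e\}.\tag{6}$$

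The elliptical potential lemma gives $\sum_k\min\{1,\omega^2\}\le2d\log(1+dK)$ along the visited pairs of each layer. Unrolling the upper bound in (6), and applying Azuma's inequality and Cauchy–Schwarz, gives with probability at least $9/10$
$$\min_{2\le k\le K}W_k(s_1)=O\big(\kappa H\sqrt{d\log(dK)}\big).$$
Keep the data and the function $W=W_k$ of a minimizing episode.

*Step 3: the sampler.* Given $(s,a)$, let $\bar p=\overline U^\top\phi(s,a)$. Since $\|\bar p\|_2\le\omega$, every probability vector $p$ on the stored next states has $\|p-\bar p\|_1\le\bar\omega$.

Define a distribution $\mathcal D_p$ that outputs $(s_i',\mathrm{sign}(p_i-\bar p_i))$ with probability $|p_i-\bar p_i|/\bar\omega$. With the remaining probability it outputs $s_1'$ with a uniform label. Then $\mathbb E_{\mathcal D_p}[yg]=\langle p-\bar p,g\rangle/\bar\omega$.

Start with uniform $p$, and repeat the following at most $T=\lceil2\ln K/\gamma'^2\rceil+1$ times. Search for $g$ with $\langle p-\bar p,g\rangle\ge\gamma'\bar\omega$ among $\pm W$ and the outputs of $O(\log(T/\kappa))$ runs of the weak learner on the encoded $\mathcal D_p$. If one is found, update $p_i\propto p_i\exp(-\gamma'g(s_i'))$. Otherwise stop. Finally, sample from $p$. This defines the kernel $\widehat P(\cdot|s,a)=\mathbb E[p]$.

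To see that the search stops, normalize $U^{\star\top}\phi$ to a probability vector $p^\circ$, chosen arbitrarily if the mass is zero. Normalization changes it by at most $\beta\omega$ in $\ell_1$. Hence $|\langle p^\circ-\bar p,g\rangle|\le3\beta\omega$ for all $g\in\mathcal F$. By (5), every update has $\langle p-p^\circ,g\rangle\ge\gamma'$. By Hoeffding's lemma, it decreases $\mathrm{KL}(p^\circ\|p)$ by at least $\gamma'^2/2$. The divergence starts at no more than $\ln K$, so there are fewer than $T$ updates.

*Step 4: accuracy.* At termination, $|\langle p-\bar p,W\rangle|\le e$. By Step 1, except with probability $\kappa$, we also have $|\langle p-\bar p,V^\star\rangle|\le He$ for all losses. This last quantity never exceeds $H\bar\omega$. Taking expectations and using Lemma 8,
$$|\widehat PV^\star-PV^\star|\le3He,\qquad W(s,a)\ge\min\{1,\widehat PW+e\}.$$
Since $|\widehat Q-Q^\star|\le\min\{2H,\ \widehat P|\widehat V-V^\star|+3He\}$, backward induction gives $|\widehat Q-Q^\star|\le3HW$.

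The lower bound in (6) implies $\mathbb E^\pi W(s_h)\le W(s_1)$ for every $\pi$. Therefore $\mathrm{Err}=O(\kappa H^2\sqrt{d\log(dK)})$. Choose $\kappa$ to make this at most $\epsilon$. Condition (5) then holds for some $K=\mathrm{poly}(d,H,1/\epsilon)$.

With unbounded computation, omit the encoding, set $\gamma'=\kappa$, and search directly over the functions $\pm V^\star/H$ in place of the weak learner. ∎

### A.3 Proof of Theorem 10

Lemma 9 gives (a)$\Rightarrow$(b). Statement (b) implies (d) directly, and implies (c) because $\mathrm{Gap}\le2H\cdot\mathrm{Err}$.

Assume (c) or (d), and suppose $\mathbb E_{\mathcal D}[y\,\mathrm{sign}\langle w^\circ,x\rangle]\ge\gamma$. For every integer $u$, $\mathrm{sign}(u)=\frac12(|u+1|-|u-1|)$. So for some $\iota\in\{\pm1\}$,
$$\Big|\mathbb E\big[y\,|\langle w^\circ,x\rangle+\iota|\big]\Big|\ge\gamma .$$
In the two-action instance, put $w=(\iota,w^\circ)/(2r)$ on the coordinates $(t_1,x)$. This vector is admissible, has $\|w\|_1\le\frac12$, and satisfies $|\mathbb E[yV_w]|\ge\sigma:=\gamma/(2r^{3/2})$.

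Take $\lambda=\lambda_0+n+\lceil1/\gamma\rceil$ for a large constant $\lambda_0$, and $\epsilon=\sigma^2/(6400r)$. Both error terms are then at most $\sigma/8$. Since $N$ is polynomial in $m$ and $\lambda$, some $m=\mathrm{poly}(\lambda)$ satisfies $m\ge r$ and the condition of Lemma 7. We obtain a test $\mathsf T$ that distinguishes $\mathcal D$ from $\mathcal D_0$ with advantage $0.3$, where $\mathcal D_0$ is $\mathcal D$ with the labels redrawn uniformly.

We turn the test into a learner by the hybrid argument, as in Vadhan (2017) and Kothari and Livni (2018). Choose a uniform position $i\in[N]$. Fill the earlier positions from $\mathcal D$ and the later ones from $\mathcal D_0$, and fix the test's coins. Let $\mathsf T(x,y)$ be the outcome with $(x,y)$ in position $i$, and put $g(x)=\mathsf T(x,1)-\mathsf T(x,-1)$. Then
$$\mathsf T(x,y)-\tfrac12\big(\mathsf T(x,1)+\mathsf T(x,-1)\big)=\tfrac12yg(x).$$
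By telescoping, the average of $\mathbb E_{\mathcal D}[yg]$ over these choices is at least $0.6/N$. So with probability at least $0.3/N$, the choice has correlation at least $0.3/N$. Draw $O(N)$ choices and select the best on $\widetilde O(N^2)$ fresh examples. This proves (a).

Finally, (a) breaks LPN; a connection of this kind appears in Kalai et al. (2008). The parity on $S$ is a function of $u=\sum_{i\in S}x_i$. It is therefore a combination of at most $n+1$ functions $\mathrm{sign}(u-\tau)$, with integer $|\tau|\le n+1$ and coefficients in $[-1,1]$. After appending $n+1$ constant coordinates, some majority has correlation at least $1/(2n+2)$ with the noisy label. Running the weak learner and testing its output on fresh examples distinguishes LPN from uniform labels. ∎

### A.4 Proof of Theorem 11

We change the token features so that minimizing over actions computes a parity with a constant gap. The construction uses the inner-product protocol of Aaronson and Wigderson (2009), in the manner of Abboud, Rubinstein and Williams (2017).

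By padding, let $n=k^2$, and choose a prime $q\in(n,2n]$. Arrange the indicators of $\{i:x_i=-1\}$ and of $S$ as $k\times k$ arrays. Let $X,Y:\mathbb F_q\to\mathbb F_q^k$ be the polynomial curves of degree less than $k$ whose values at $1,\dots,k$ are the rows of these arrays. Then $\Pi(u)=\langle X(u),Y(u)\rangle$ has degree less than $2k$. The sum $\sum_{u=1}^k\Pi(u)$, read as an integer in $[0,q)$, counts the indices $i\in S$ with $x_i=-1$.

The last-layer actions are the polynomials $a$ of degree less than $2k$ for which $\sum_{u=1}^ka(u)$, read in the same way, is odd. Index coordinates by $(u,\eta)\in\mathbb F_q\times\mathbb F_q^k$. Let $\rho$ be the largest power of two not exceeding $q^{-(k+1)/2}$, and set
$$\phi(t,a)_{u,\eta}=\rho\,\mathbb I\{a(u)=\langle X(u),\eta\rangle\},\qquad w_{u,\eta}=-\frac{\mathbb I\{\eta=Y(u)\}}{2q\rho}.$$
The features do not depend on $S$ and have norm at most one. For $m\ge q^{k+1}$, we have $\|w\|_2\le q^{k/2}\le\sqrt d$. Moreover,
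$$\langle\phi(t,a),w\rangle=-\tfrac12\Pr_{u\in\mathbb F_q}\big[a(u)=\Pi(u)\big].$$

If the count is odd, $\Pi$ is an action and $V_w(x)=-\frac12$. Otherwise, every action agrees with $\Pi$ at fewer than $2k$ points, so $V_w(x)\in[-k/q,0]$. Thus $w$ is admissible. For nonempty $S$ and large $n$,
$$\mathbb E[yV_w(x)]\ge\tfrac18-\tfrac kq\ge\tfrac1{10}.$$

Apply Lemmas 5 and 7 with $\sigma=1/10$, $\epsilon_0=(\sigma/80)^2$, $\lambda=q^{k+1}$ and $m=\Theta(\lambda)$. Since $A\le q^{2k}$, a polynomial-time learner gives a test of size $\mathrm{poly}(\lambda)=2^{O(\sqrt n\log n)}$. This test has constant advantage against LPN, a contradiction. ∎

### A.5 Proof of Corollary 12

We use the following part of the guarantee of EstOM. The input is a policy $\pi$ that is greedy for a linear function in each layer, together with $N_0$ transitions per layer. Let $v$ be the feature vector of a last-layer pair drawn from the estimate, so that $\|v\|_2\le1$. With probability at least $1-1/N_0$, for all unit vectors $u$,
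$$\Big|\mathbb E|\langle v,u\rangle|-\mathbb E^\pi|\langle\phi(s_H,a_H),u\rangle|\Big|\le\mathrm{poly}(d,H,\log N_0)\Big(\frac1{N_0}+\sum_{h<H}\mathbb E^\pi\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}\Big).$$
Here $\Lambda_h=I+\sum\phi\phi^\top$. This is their test class $\mathcal F_2^\pi$ with $\Gamma=uu^\top$.

In the two-action instance, query $\mathsf{go}$ at $N_0$ uniform states. Given a further state $z$, consider the variant MDP in which $s_1$ leads to $z$ deterministically. Run the supposed algorithm on the stored transitions, $N_0$ copies of the transition from $s_1$ to $z$, and the policy that plays $\mathsf{go}$ and then $+$.

For uniform $z$, exchangeability gives $\mathbb E\|\phi(z,\mathsf{go})\|^2_{\Lambda_2^{-1}}\le2d/N_0$. The first-layer width is at most $N_0^{-1/2}$. By Markov's inequality, for $N_0=\mathrm{poly}(d/\epsilon)$, the first $r$ coordinates of $v$ satisfy (3) with probability at least $2/3$ over the data.

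The rest of the proof of Lemma 6 uses only (3) and the ability to sample $v$ given $z$. Lemma 7 and Appendix A.3 therefore yield a distinguisher for LPN. ∎

## B Nonnegative Weights

We divide $\psi$ by the total density of the data. This is the balance heuristic of Veach and Guibas (1995), and related importance weights appear in Golowich, Moitra and Rohatgi (2024). The point here is to bound the error in the $\Lambda$-norm, for adaptive data and without a coverage assumption.

**Proof of Lemma 8.** Discard states with $\psi(s)=0$. Write $P_i=P(\cdot|s_i,a_i)$ and $\rho(s)=\|\psi(s)\|_2/d$. Definition 1 gives $\sum_s\rho(s)\le1$.

*Step 1: construction.* Fix in advance a $1/d$-net $\mathcal N_1$ of the ball of radius $K$. Let $\bar\phi\in\mathcal N_1$ be closest to $\sum_{i\le n}\phi_i$, and define
$$\mu(s)=\langle\bar\phi,\psi(s)\rangle+2\rho(s),\qquad u(s)=\frac{\psi(s)}{\mu(s)},\qquad U^\star=[u(s_1'),\dots,u(s_n')].$$
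Then
$$\sum_iP_i+\rho\le\mu\le\sum_iP_i+3\rho.\tag{7}$$
Part 1 holds because $\langle\phi(s,a),u(s')\rangle=P(s'|s,a)/\mu(s')\ge0$.

*Step 2: size, variance and bias.* Since $\|\psi(s)\|_\Lambda^2=\rho(s)^2+\sum_iP_i(s)^2\le\mu(s)^2$, we have $\|u(s)\|_\Lambda\le1$.

For $\zeta\in\mathbb R^d$, put $\vartheta=\Lambda^{-1}\zeta$. Then
$$\langle\zeta,\psi(s)\rangle=\sum_i\langle\vartheta,\phi_i\rangle P_i(s)+d^{-2}\langle\vartheta,\psi(s)\rangle .$$
By Cauchy–Schwarz and (7),
$$\langle\zeta,\psi(s)\rangle^2\le\Big(\sum_i\langle\vartheta,\phi_i\rangle^2P_i(s)+d^{-2}\|\vartheta\|_2^2\,\rho(s)\Big)\mu(s).$$
Dividing by $\mu(s)$ and summing over $s$ gives
$$\sum_iP_i\big[\langle\zeta,u\rangle^2\big]\le\sum_s\frac{\langle\zeta,\psi(s)\rangle^2}{\mu(s)}\le\|\vartheta\|_\Lambda^2=\|\zeta\|_{\Lambda^{-1}}^2.\tag{8}$$
For $|f|\le1$, (7) also gives
$$\Big\|\xi_f-\sum_iP_i[fu]\Big\|_\Lambda=\Big\|\sum_s\Big(\mu(s)-\sum_iP_i(s)\Big)f(s)u(s)\Big\|_\Lambda\le3.\tag{9}$$

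*Step 3: concentration.* Let $g$ be a fixed function with $|g|\le4$. The bound $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality show that, with probability at least $1-e^{-L'}$, for all $n$,
$$\sum_{i\le n}\big(g(s_i')-P_ig\big)\le\frac18\sum_{i\le n}P_ig^2+8L'.\tag{10}$$

Fix a $1/(2d)$-net $\mathcal N_2$ of the ball of radius $\sqrt{K+1}$. For each point of $\mathcal N_1\times\mathcal N_2$, let $g_0=\mathrm{clip}_{[-2,2]}\langle\zeta,\psi/\mu\rangle$, taken to be zero where $\mu\le0$. Apply (10) to $g_0^2$ and to $fg_0$ for every $f$ in the cover of $\mathcal F$, in every layer. A union bound costs $L'=O(L+d\log(2dK)+\log(H/\delta))$.

Now fix $n$ and its actual $\bar\phi$. Every vector of unit $\Lambda^{-1}$-norm is within $\frac12$, in that norm, of some $\zeta\in\mathcal N_2$ with $\|\zeta\|_{\Lambda^{-1}}\le\frac32$. Hence the maximum of any seminorm over the $\Lambda^{-1}$ unit ball is at most twice its maximum over such $\zeta$. For these $\zeta$ the clipping is inactive. So (8) and (10) imply, for all $f$ in the cover,
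$$\Big\|U^\star f-\sum_iP_i[fu]\Big\|_\Lambda=O(L'),\qquad\sup_{\|\zeta\|_{\Lambda^{-1}}\le1}\sum_i\langle\zeta,u(s_i')\rangle^2=O(L').$$

Passing from the cover to $\mathcal F$ changes the first norm by at most $2$. Together with (9), this proves part 2 for $U^\star$. Summing the second bound over the $d$ columns of $\Lambda^{1/2}$ proves part 3.

*Step 4: least squares.* We have
$$\overline Uf-\xi_f=\Lambda^{-1}\sum_i\phi_i\big(f(s_i')-P_if\big)-d^{-2}\Lambda^{-1}\xi_f .$$
The last term has $\Lambda$-norm at most one. For a fixed $f$, Theorem 1 of Abbasi-Yadkori et al. (2011) bounds the squared $\Lambda$-norm of the first term by $d\log(1+dK)+2L'$, for all $n\le K$, with probability at least $1-e^{-L'}$. Take a union bound over the cover. Passing to $\mathcal F$ again costs at most $2$, because $\|\sum_i\phi_ic_i\|_{\Lambda^{-1}}\le\|c\|_2$. ∎

## C Omitted Details in Section 4

We prove Theorem 13, omitting the episode index where possible. True values include the terminal charge, so $V^\star\ge H$. Let $R_h=2H-h+1$.

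### C.1 A Simple Extension of the Model's Values

The entries of $q$ in (2) sum to at most one. Hence $\|q^+\|_1\le1+\|q^-\|_1$, and
$$\|\widehat P-q\|_1\le2\|q^-\|_1.\tag{11}$$
At previously visited states, $q\ge0$, so $\widehat P=q$ and $b=0$.

Define $f_H(s)=\min_a\ell(s,a)+H$ and, for $h<H$,
$$f_h(s)=\min_a\Big\{\ell(s,a)+\mathrm{clip}_{[0,R_{h+1}]}\langle q(s,a),f_{h+1}\rangle\Big\}\in[0,R_h].$$
All stored next states have been visited. Backward induction therefore shows that $f_h=\widehat V$ on visited states, where the clipping is inactive.

At an arbitrary pair in a layer $h<H$, we have $|\langle\widehat P-q,f_{h+1}\rangle|\le b$. With (11), this gives
$$\ell+\langle q,f_{h+1}\rangle-8H\|q^-\|_1\le\widehat Q\le\ell+\min\{\langle q,f_{h+1}\rangle,R_{h+1}\}.\tag{12}$$
In particular, $\widehat V\le f_h$ everywhere.

The function $f_h$ is determined by $\theta_{k,h}$, $Uf_{h+1}$, $U\mathbf 1$ and $\alpha\Lambda^{-1}$. These $O(d^2)$ parameters are polynomially bounded. Indeed, projection onto a cone does not increase the norm, and the gradient step increases $\|U\|_\Lambda$ by at most $\|\overline U\|_\Lambda\le\sqrt d$. Since $Z\ge1$, the function $f_h$ is Lipschitz in these parameters with a polynomial constant.

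Lemma 8 thus applies to all the functions $f_h/(2H)$ and the constant $1$, with $\delta=1/K$ and $\beta=\widetilde O(d^2)$. The bounds below are on this event.

### C.2 Bounding the Total Repair

Fix a layer $h<H$. An *epoch* is a run of episodes with the same buffer. The determinant rule gives at most $J=1+d\log_2(1+dK)$ epochs. In each epoch, let $U^\star$ be the matrix of Lemma 8 for its buffer. Its columns always belong to $\mathcal C_h$. For the published $U$, define
$$\Delta_h=\|U-U'\|_\Lambda,\qquad E_h=\big\|UF-[\xi_{f_{h+1}/(2H)},\ \xi_1]\big\|_\Lambda .$$

**Lemma 14.** For each layer, $\sum_k(E_h^2+K\Delta_h^2)\le S$, where $S=O(K(Jd\beta+\beta^2))=\widetilde O(d^4K)$.

*Proof.* We use the analysis of least mean squares (Cesa-Bianchi, Long and Warmuth, 1996). All norms and inner products are with respect to $\Lambda$. Put
$$Y=U'-U^\star,\qquad X=(U'-\overline U)F,\qquad X^\star=(U^\star-\overline U)F .$$
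Then $X-X^\star=YF$, and Lemma 8 gives $\|X^\star\|^2\le8\beta^2$. The squared operator norm of $F$ is at most $2K$. Therefore
$$\Big\|Y-\frac{XF^\top}{2K}\Big\|^2\le\|Y\|^2-\frac{2\langle X-X^\star,X\rangle-\|X\|^2}{2K}=\|Y\|^2-\frac{\|YF\|^2-\|X^\star\|^2}{2K}.$$
The first projection gives $\|Y\|^2\le\|U-U^\star\|^2-\Delta_h^2$. The second does not increase the distance to $U^\star$. If $U_{\rm new}$ is the result of Step 3, it follows that
$$2K\Delta_h^2+\|YF\|^2\le2K\big(\|U-U^\star\|^2-\|U_{\rm new}-U^\star\|^2\big)+8\beta^2 .$$
Each epoch starts with $\|U-U^\star\|^2\le d\beta$. So the left side sums to at most $2KJd\beta+8K\beta^2$. Finally, $E_h\le\sqrt{2K}\Delta_h+\|YF\|+\sqrt2\beta$. ∎

By Cauchy–Schwarz, every pair in layer $h$ satisfies
$$|\phi^\top Uf_{h+1}-Pf_{h+1}|\le2H\omega E_h,\qquad|\phi^\top U\mathbf 1-1|\le\omega E_h.\tag{13}$$

### C.3 Optimism

**Lemma 15.** $f_1(s_1)\le V^\star(s_1)+\frac H\alpha\sum_{h<H}E_h^2$.

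*Proof.* On the last layer, $f_H=V^\star$. Suppose $f_{h+1}\le V^\star+c$ for a constant $c\ge0$. Using (13), the inequality $2\omega E_h\le\alpha\omega^2+E_h^2/\alpha$, and $PV^\star\ge H$, we get
$$\phi^\top Uf_{h+1}\le(1+\alpha\omega^2)PV^\star+c+HE_h^2/\alpha .$$
Dividing by $Z\ge1+\alpha\omega^2$ gives $\langle q,f_{h+1}\rangle\le PV^\star+c+HE_h^2/\alpha$. The right side is nonnegative, so it also bounds the clipped value. Hence $f_h\le V^\star+c+HE_h^2/\alpha$, and the lemma follows by induction. ∎

### C.4 Finishing Up

Let $(s,a)$ be the pair played at layer $h<H$, and define the residual
$$r_h=\ell(s,a)+Pf_{h+1}(s,a)-f_h(s)\le2H .$$
The planner acts optimally in the last layer. By telescoping, $V^{\widehat\pi}(s_1)-f_1(s_1)$ is the conditional expectation of $\sum_{h<H}r_h$ given the past and $\theta_k$.

Since $f_h(s)\ge\widehat V(s)=\widehat Q(s,a)$, inequalities (12) and (13) give
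$$r_h\le(1-1/Z)Pf_{h+1}+2H\omega E_h+8H\|q^-\|_1 .$$
Here $1-1/Z\le Z-1\le\alpha\omega^2+\omega E_h$. The state $s$ is marked as visited before $U'$ is computed, so $U'^\top\phi\ge0$. Hence
$$\|q^-\|_1\le\|(U-U')^\top\phi\|_1\le\sqrt K\,\omega\Delta_h .$$
Combining these bounds,
$$r_h\le2H\alpha\omega^2+4H\omega E_h+8H\sqrt K\,\omega\Delta_h.\tag{14}$$

For the last episode of each epoch, use $r_h\le2H$. Over the other episodes of an epoch, the determinant at most doubles. Since $\det(I+M)\ge1+\mathrm{Tr}\,M$ for $M\succeq0$, their squared widths sum to at most one. By (14), Cauchy–Schwarz, and Lemmas 14 and 15,
$$\sum_k\Big(\sum_{h<H}r_h+f_1(s_1)-V^\star(s_1)\Big)=O\Big(H^2\big(J+\alpha J+\sqrt{JS}+S/\alpha\big)\Big)=\widetilde O\big(d^{5/2}H^2\sqrt K\big).$$

The left side is always at most $O(H^2K)$, so the failure event of Lemma 8 adds $O(H^2)$ to its expectation. That expectation is the regret for the rescaled losses, which is $\mathcal R_K/2$.

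For the running time, $\widehat V$ is computed by backward induction on at most $K$ stored states per layer. Each of the $O(HK)$ column projections is a convex quadratic program with $d$ variables and at most $KA$ linear constraints. This proves Theorem 13. ∎
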